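# A DETERMINISTIC LARGE-UPDATE ALGORITHM FOR LO WITH $\tilde O(\sqrt m)$ BACK-SOLVES AND $O(\log n)$ FACTORIZATIONS PER UPDATE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider linear optimization (LO) problems with $n$ nonnegative variables, $m$ independent equations and a known starting point on the central path. El Ghami, Ivanov, Roos and Steihaug proved that large-update methods based on generalized logarithmic barrier functions need $O(n\log\frac n\epsilon)$ iterations, each with a new matrix factorization. For a fixed update parameter and a threshold of order $n$, we give a deterministic method that returns to the same neighborhoods after every update. It needs $O(\sqrt m\,\log^{11/2}n\,\log\frac n\epsilon)$ inner iterations and only $O(\log\frac{2n}m\log\frac n\epsilon)$ factorizations, where a factorization includes the leverage scores. The Newton step is replaced by a minimization over a subspace of dimension $\tilde O(\sqrt m)$. An inner iteration costs $\tilde O(mn)$ real operations. With fast matrix multiplication the total is $\tilde O(nm^{3/2}\log\frac n\epsilon)$.

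**AMS Subject Classification:** 90C05, 90C51

**Key Words:** linear optimization, interior-point algorithm, large-update method, matrix factorization, deterministic complexity

## 1. Introduction

Since the work of Karmarkar [14], the cost of an interior-point method (IPM) has been measured by the number of its iterations and by the linear algebra in each of them. We reduce both for the standard problem

$$(P)\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\}$$

and its dual

$$(D)\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

Here $A\in\mathbf R^{m\times n}$ has rank $m$ and columns $a_1,\dots,a_n$, and $n\ge2$. Products, quotients and roots of vectors are coordinatewise, and $\mathbf e$ is the all-one vector. The notation $\tilde O$ hides powers of $\log n$.

### 1.1. Barrier Function

El Ghami et al [10] measure the distance to the $\mu$-center by

$$\Psi_p(v)=\sum_{i=1}^n\psi_p(v_i),\qquad \psi_p(t)=\frac{t^{1+p}-1}{1+p}-\log t,\qquad v=\sqrt{\frac{xs}\mu},$$

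where $p\in[0,1]$. Their algorithm multiplies $\mu$ by $1-\theta$ and then takes damped Newton-type steps until $\Psi_p(v)\le\tau$. They prove the bound $O(n\log\frac n\epsilon)$ for large updates and $O(\sqrt n\log\frac n\epsilon)$ for small updates.

Other kernel functions give the large-update bound $O(\sqrt n\log n\log\frac n\epsilon)$, see Peng et al [20] and Bai et al [4]. Ai and Zhang [1] reach $O(\sqrt n\log\frac n\epsilon)$ in a wide neighborhood. Lee and Sidford [16] obtain $\tilde O(\sqrt m\log\frac n\epsilon)$ iterations on a weighted path.

In all these methods the matrix of the linear system changes at every iteration. Partial updating [2, 14] replaces the factorizations by $O(n)$ rank-one updates per constant-factor reduction of $\mu$. The quasi-Newton steps of [11] reuse a factorization but have weaker iteration bounds. Recently Jiang, Kyng and Zöcklein [12] showed that one matrix inversion per large update suffices. They form an $n\times n$ projection matrix explicitly and apply a randomized coordinate method to it.

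We obtain the rank-dependent iteration count and a logarithmic number of factorizations per update together, and without randomization. Put

$$N=1+\lceil\log_2(n/m)\rceil .$$

Assume, as in [10], that $x=s=\mathbf e$ is feasible. Let $\theta$ be fixed and $\tau=\Theta(n)$. Our method restores $\Psi_p(v)\le\tau$ after every update, for all $p\in[0,1]$, with

$$O\!\left(\sqrt m\,N^3\log^{5/2}n\,\log\frac n\epsilon\right)\text{ inner iterations and }\ O\!\left(N\log\frac n\epsilon\right)\text{ factorizations}.$$

We know of no published method with both properties. The resulting operation count, $\tilde O(nm^{3/2}\log\frac n\epsilon)$, improves the deterministic bounds known to us when $m^{4/3}\le n\le m^{O(1)}$.

The search directions differ from those of [10], and $\Psi_p$ serves only to define the neighborhood. An inner iteration consists of four products with $A$ or $A^T$, four back-solves with a stored triangular factor, and a convex minimization in $\tilde O(\sqrt m)$ variables that makes no further use of $A$.

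Several ingredients are known:

- Minimizing over a subspace of earlier gradients is the principle of conjugate gradient methods, see [19].
- Finite exponential barriers appear in Bai et al [3].
- Weights that dominate leverage scores are central to [16], and multiplicative updates for such weights are used in [8].
- Steps orthogonal to the gradient of an exponential potential come from discrepancy theory [17].
- The dyadic argument in Lemma 5 is that of the Rademacher–Menshov inequality. Dyadic decompositions and adaptively chosen low-rank models are also used in [13] to save matrix-vector products in matrix games.

Section 2 describes the algorithm. Section 3 contains the estimates for the barrier function, and Section 4 analyzes the inner iterations. The iteration bounds are derived in Section 5 and the operation count in Section 6. Section 7 discusses the limits of the result.

## 2. Preliminaries

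A triple $(x,y,s)$ is *strictly feasible* if it satisfies the constraints of $(P)$ and $(D)$ with $x,s>0$. We assume that a feasible triple $(\mathbf e,y^{\rm init},\mathbf e)$ is given. Any point of the central path takes this form after scaling. The self-dual embedding does not preserve the order of $m$, but for integer data the construction in [18] provides a central point by adding one row and two columns.

A *factorization* is the computation, for some $d>0$, of $M=A\operatorname{diag}(d)A^T$, its Cholesky factor, and the numbers $a_i^TM^{-1}a_i$. For dense $A$ this has the same order of cost as one Newton step. The *leverage scores* $d_ia_i^TM^{-1}a_i$ form the diagonal of an orthogonal projection of rank $m$, so

$$d_i\,a_i^TM^{-1}a_i\le1,\qquad \sum_{i=1}^n d_i\,a_i^TM^{-1}a_i=m. \tag{1}$$

### 2.1. The Central Path and Frames

The $\mu$-center is the strictly feasible triple with $xs=\mu\mathbf e$. Two feasible triples satisfy $(x-\hat x)^T(s-\hat s)=0$, that is,

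$$x^Ts=G(x,s):=\hat s^Tx+\hat x^Ts-\hat x^T\hat s. \tag{2}$$

In particular, the duality gap is an affine function on the feasible triples.

Besides its iterates near the $\mu$-centers, the algorithm keeps a *base triple* with the following structure.

**Definition 1.** A *$\gamma$-frame* of a strictly feasible triple $(\hat x,\hat y,\hat s)$ is a pair $(\xi,\sigma)$ with $0<\xi\le\hat x$ and $0<\sigma\le\hat s$ such that, with $H=A\operatorname{diag}(\xi/\sigma)A^T$,

$$a_i^TH^{-1}a_i\le\frac{\sigma_i^2}{\gamma},\qquad \xi_i\sigma_i\ge\frac\gamma n,\qquad i=1,\dots,n.$$

A $\gamma$-frame is also a $\gamma'$-frame whenever $0<\gamma'\le\gamma$.

### 2.2. New Search Directions

The centering procedure receives a base triple with a $\gamma$-frame, a target vector $w$, and numbers $R\ge1$ and $\eta\in(0,1]$ such that

$$\hat x^T\hat s\le R\gamma,\qquad \mathbf e^Tw\le R\gamma,\qquad w\ge\frac\gamma n\mathbf e. \tag{3}$$

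We factorize $H=\gamma LL^T$, replace $A$ by $L^{-1}A\operatorname{diag}(\sigma)^{-1}$, and change variables by

$$x\mapsto\sigma x/\gamma,\qquad s\mapsto s/\sigma,\qquad y\mapsto L^T(y-\hat y).$$

Frames are transformed like $(x,s)$. The products $xs$, the target $w$ and the parameter of every frame are divided by $\gamma$. Hence we may assume

$$\gamma=1,\quad \sigma=\mathbf e\le\hat s,\quad \hat y=0,\quad \|a_i\|\le1,\quad A\operatorname{diag}(\xi)A^T=I,\quad \hat x\ge\xi\ge\frac{\mathbf e}n. \tag{4}$$

A product with the scaled matrix, or with its transpose, costs one product with the original matrix and one back-solve.

Define

$$\ell=4+\log(2nR),\qquad \Lambda=\frac{3\ell}\eta,\qquad \rho=3\sqrt n\,R\ell .$$

Let $J$ be the smallest positive integer such that

$$K:=2^J-1\ \ge\ \frac{11J\sqrt{R\ell^3}}{\eta}, \tag{5}$$

and put $\delta=\eta/(2\rho K)$. By the minimality of $J$,

$$K=O\!\left(\frac{\sqrt R}{\eta}\log^{5/2}\frac{2nR}\eta\right). \tag{6}$$

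We use the logarithmic barrier with an exponential continuation:

$$\phi(t)=\begin{cases}-\log t,& t\ge1/\Lambda,\\ \log\Lambda-1+\exp(1-\Lambda t),& t\le1/\Lambda.\end{cases}$$

For $y\in\mathbf R^m$ let $s(y)=\hat s-A^Ty$ and $x_i(y)=-w_i\phi'(s_i(y))$, and define

$$f(y)=\hat x^Ts(y)+\sum_{i=1}^nw_i\phi(s_i(y)).$$

Its gradient is the primal residual, $\nabla f(y)=Ax(y)-b$. We also need the function

$$\Phi(z)=\frac1n\sum_{i=1}^n\cosh(a_i^Tz).$$

The procedure is given in Figure 1, where $\Pi_k$ is the orthogonal projection onto $V_k$. One pass through steps 1–3 is an *inner iteration*.

---

**Centering Procedure**

Put $V_0:=\{0\}$ and $z^0:=0$. For $k=0,1,\dots,K-1$:

1. Find $y^k\in V_k$ with $f(y^k)\le2R$ and $\|\Pi_k\nabla f(y^k)\|\le\delta$. Put $x^k:=x(y^k)$ and $s^k:=s(y^k)$.
2. Put $g^k:=(I-\Pi_k)\nabla f(y^k)$. If $g^k=0$, leave the loop.
3. Put $u_{k+1}:=g^k/\|g^k\|$ and $z^{k+1}:=z^k+u_{k+1}/(4J)$, and let
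$$V_{k+1}:=V_k+\operatorname{span}\{u_{k+1},\nabla\Phi(z^{k+1})\}.$$

If the loop was left in step 2, let $(\bar x,\bar y,\bar s)$ be the last triple $(x^k,y^k,s^k)$. Otherwise let it be the convex combination of the $K$ triples with weights proportional to $1/\|g^k\|$.

Put $r:=A\bar x-b$ and return

$$x^+=\frac{\bar x-\xi\,(A^Tr)+\eta\hat x}{1+\eta},\qquad y^+=\frac{\bar y}{1+\eta},\qquad s^+=\frac{\bar s+\eta\hat s}{1+\eta}.$$

---

Figure 1: The inner iterations

### 2.3. Primal-Dual Algorithm for LO

Put $\Gamma=2^{26}N^2m$. We assume $\tau\le n$, since a larger threshold may be replaced by $n$. The algorithm is given in Figure 2. It uses two operations on frames, described in Lemmas 9 and 10.

---

**Large-Update Algorithm for LO**

**Input:** a threshold $\tau\in(0,n]$, an accuracy $\epsilon\in(0,1]$ and an update parameter $\theta\in(0,1)$.

Put $\mu:=1$ and $\gamma:=2^{N-1}$. Compute a base triple with a $\gamma$-frame by Lemma 10.

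While $n\mu\ge\epsilon$:

1. Put $\mu:=(1-\theta)\mu$.
2. While $\gamma>n\mu/m$, put $\gamma:=\max\{\gamma/2,\ n\mu/m\}$ and renew the base triple and its frame by Lemma 9.
3. Compute $(x,y,s)$ by the centering procedure with $w=\mu\mathbf e$, $R=\Gamma$ and $\eta=\tau m/(3n\Gamma)$.

---

Figure 2: The algorithm

## 3. Properties of the Barrier Function

**Lemma 2.** *For $p\in[0,1]$ and $v>0$ one has $\Psi_p(v)\le\Psi_1(v)$.*

*Proof.* The function $\psi_1-\psi_p$ vanishes at $1$. Its derivative $t-t^p$ is nonpositive for $t\le1$ and nonnegative for $t\ge1$. □

The function $\phi$ is twice continuously differentiable, and

$$\phi'<0,\qquad 0<\phi''\le\Lambda|\phi'|,\qquad -t\phi'(t)\le1\ \text{ with equality for }t\ge1/\Lambda. \tag{7}$$

**Lemma 3.** *Let $\chi\in C^2(\mathbf R)$ and $h=|\chi'|>0$. If $0\le\chi''\le\kappa h$ for a constant $\kappa>0$, then*

$$\chi(t)-\chi(u)-\chi'(u)(t-u)\ \ge\ \frac1\kappa\left(\sqrt{h(t)}-\sqrt{h(u)}\right)^2 .$$

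*Proof.* The function $h$ is monotone, and the left side is the integral of $|h-h(u)|$ over the interval between $u$ and $t$. Since $|h'|\le\kappa h$,

$$|h-h(u)|\ \ge\ \left|\sqrt h-\sqrt{h(u)}\right|\sqrt h\ \ge\ \frac1\kappa\left|\sqrt h-\sqrt{h(u)}\right|\frac{|h'|}{\sqrt h}.$$

Integration gives the result. □

### 3.1. The Level Set

**Lemma 4.** *Assume (3) and (4). Then $f(0)\le R$, and $f\ge-R(\ell-2)$ everywhere. If $f(y)\le2R$, then*

$$\|y\|\le\rho,\qquad s(y)+\eta\mathbf e\ge\frac{\mathbf e}\Lambda,\qquad \|\nabla^2f(y)\|\le\beta:=R\Lambda^2\exp(2\ell).$$

*Proof.* From $\hat s\ge\mathbf e$ we get $f(0)\le R$ and $\mathbf e^T\hat x\le R$. Put $T=2nR$ and $C_i=w_i\log T+2\hat x_i$. We claim that

$$\hat x_it+w_i\phi(t)+C_i\ \ge\ \tfrac12\hat x_i|t|,\qquad t\in\mathbf R. \tag{8}$$

For $t\ge0$, the tangent at $T$ gives $\phi(t)\ge-\log T-t/T$. Since $w_i/T\le1/(2n)\le\hat x_i/2$, (8) follows.

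For $t<0$ we have $\phi(t)\ge0$. For $t\le-1$ we also have $w_i|\phi'(t)|\ge w_iT\ge2R\ge2\hat x_i$, because $\Lambda\ge\ell$. Hence $w_i\phi(t)\ge2\hat x_i(|t|-1)$ for all $t<0$, which again gives (8).

Since $\sum_iC_i\le R(\ell-2)$, summing (8) proves the lower bound on $f$.

Now let $f(y)\le2R$ and $s=s(y)$. At $t=s_i$ the left sides of (8) are nonnegative and have sum at most $R\ell$. Therefore

$$\sum_i\hat x_i|s_i|\le2R\ell,\qquad w_i\phi(s_i)\le3R\ell .$$

By (4),

$$\|y\|^2=\sum_i\xi_i(\hat s_i-s_i)^2\le n\Big(\sum_i\xi_i|\hat s_i-s_i|\Big)^2\le n(3R\ell)^2=\rho^2 .$$

If $s_i\le1/\Lambda$, then

$$\exp(1-\Lambda s_i)\le1+\phi(s_i)\le1+3nR\ell\le\exp(2\ell).$$

So for every $i$ we have $\Lambda s_i\ge-2\ell$ and $\phi''(s_i)\le\Lambda^2\exp(2\ell)$. The first inequality gives $\Lambda(s_i+\eta)\ge\ell\ge1$. The second gives the Hessian bound, since $\|a_i\|\le1$ and $\mathbf e^Tw\le R$. □

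In particular, $f$ attains its minimum on every subspace, so step 1 of Figure 1 can always be carried out.

### 3.2. Growth Along Orthogonal Directions

The next lemma is the main estimate of the paper. Its bound depends on the number $K$ of terms only through $J=\log_2(K+1)$.

**Lemma 5.** *Let $Q$ be a matrix whose columns $Q_i$ have norm at most $1$, and let $u_1,\dots,u_K$ be orthonormal, where $K=2^J-1$. Suppose that vectors $q^0,\dots,q^K\ge0$ and numbers $F_0,\dots,F_K$ satisfy*

$$\left\|\sqrt{q^k}-\sqrt{q^j}\right\|^2\le F_k-F_j,\qquad 0\le j<k\le K.$$

*Then, with $B=F_K-F_0$,*

$$\sum_{k=1}^K\left|u_k^TQ(q^k-q^{k-1})\right|\ \le\ 2\sqrt B\left(\sqrt{\mathbf e^Tq^0}+J\sqrt B\right).$$

*Proof.* Let $\bar q_i=\max_kq_i^k$. For $0\le l<J$ define a vector $d^l\ge0$ by

$$(d_i^l)^2=\sum_{j\ge1,\ j2^l\le K}\left(\sqrt{q_i^{\,j2^l}}-\sqrt{q_i^{\,(j-1)2^l}}\right)^2 .$$

The hypothesis and telescoping give $\|d^l\|^2\le B$.

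The binary expansion of $k$ splits $[0,k]$ into dyadic intervals of distinct lengths. Hence $\sqrt{\bar q}\le\sqrt{q^0}+\sum_ld^l$. Taking norms,

$$\sqrt{\mathbf e^T\bar q}\le\sqrt{\mathbf e^Tq^0}+J\sqrt B. \tag{9}$$

Next, $|q_i^k-q_i^{k-1}|\le2\sqrt{\bar q_i}\,\big|\sqrt{q_i^k}-\sqrt{q_i^{k-1}}\big|$. By the Cauchy–Schwarz inequality over the pairs $(i,k)$, the sum in the lemma is at most

$$2\Big(\sum_i\bar q_i\sum_k(u_k^TQ_i)^2\Big)^{1/2}\Big(\sum_k\big\|\sqrt{q^k}-\sqrt{q^{k-1}}\big\|^2\Big)^{1/2}.$$

By Bessel's inequality this is at most $2\sqrt{\mathbf e^T\bar q}\,\sqrt B$. Now apply (9). □

## 4. Analysis of the Algorithm

### 4.1. Decrease of the Residual

We apply Lemma 5 twice, to $f$ and to $\Phi$. In Lemmas 6 and 7 we assume (3), (4), and that the loop in Figure 1 is not left in step 2. The spaces $V_k$ are nested, $u_k\in V_k$ and $u_k\perp V_{k-1}$. Thus $u_1,\dots,u_K$ are orthonormal.

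**Lemma 6.** *One has $\sum_{k=0}^{K-1}\|g^k\|\le15JR\ell^2/\eta$.*

*Proof.* For the analysis, carry out step 1 also for $k=K$. If $j<k$, then $y^j-y^k$ lies in $V_k$ and has norm at most $2\rho$. Hence $|\nabla f(y^k)^T(y^j-y^k)|\le2\rho\delta$. Applying Lemma 3 to each $w_i\phi$ with $\kappa=\Lambda$, and summing, we obtain

$$\left\|\sqrt{x^k}-\sqrt{x^j}\right\|^2\le\Lambda\left(f(y^j)-f(y^k)+2\rho\delta\right).$$

So Lemma 5 applies with $Q=A$, $q^k=x^k$ and $F_k=\Lambda(2\rho\delta k-f(y^k))$. Since $y^0=0$, Lemma 4 gives

$$B\le\Lambda\big(\eta+R+R(\ell-2)\big)\le\Lambda R\ell .$$

Also $\mathbf e^Tx^0=\sum_iw_i/\hat s_i\le R\le\Lambda R\ell$.

We have $u_k^T\nabla f(y^{k-1})=\|g^{k-1}\|$ and $|u_k^T\nabla f(y^k)|\le\delta$. Therefore

$$\|g^{k-1}\|\le|u_k^TA(x^k-x^{k-1})|+\delta .$$

Summing over $k$ gives the upper bound $2(1+J)\Lambda R\ell+K\delta\le5J\Lambda R\ell$. Substituting $\Lambda=3\ell/\eta$ completes the proof. □

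**Lemma 7.** *One has $\big\|A^T\sum_{k=1}^Ku_k\big\|_\infty\le4J\ell$.*

*Proof.* Let $Q=[A,\,-A]$, and let $q^k\in\mathbf R^{2n}$ have the entries $\exp(\pm a_i^Tz^k)/(2n)$. Then $\Phi(z^k)=\mathbf e^Tq^k$, $\nabla\Phi(z^k)=Qq^k$ and $\Phi(z^0)=1$.

We have $\nabla\Phi(z^j)\in V_j$ for every $j$, including $j=0$, where the gradient is zero. For $k>j$ the vector $z^k-z^j$ is orthogonal to $V_j$. Lemma 3 for the exponential function therefore gives

$$\left\|\sqrt{q^k}-\sqrt{q^j}\right\|^2\le\Phi(z^k)-\Phi(z^j).$$

So Lemma 5 applies with $F_k=\Phi(z^k)$. By convexity, and since $u_k\perp\nabla\Phi(z^{k-1})$,

$$F_k-F_{k-1}\le\frac{u_k^T\nabla\Phi(z^k)}{4J}=\frac{u_k^TQ(q^k-q^{k-1})}{4J}.$$

Summing and using Lemma 5 yields $B\le\sqrt B/(2J)+B/2$, whence $B\le1$. Thus $\Phi(z^K)\le2$, and $|a_i^Tz^K|\le\log(4n)\le\ell$ for all $i$. Finally, $\sum_ku_k=4Jz^K$. □

**Theorem 8.** *Suppose that the base triple has a $\gamma$-frame and that (3) holds with $R\ge1$ and $0<\eta\le1$. After one factorization and at most $K$ inner iterations, the centering procedure returns a strictly feasible triple with*

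$$x^+s^+\ge\frac{w}{(1+\eta)^2},\qquad (x^+)^Ts^+\le\mathbf e^Tw+3\eta R\gamma .$$

*Proof.* We may assume (4). We first show that

$$\|A^Tr\|_\infty\le\eta. \tag{10}$$

If the loop is left in step 2, then $\|r\|\le\delta$ and (10) is clear. Otherwise put $Z=\sum_k\|g^k\|^{-1}$. The vector $r$ is the corresponding convex combination of the gradients $\nabla f(y^k)$. It therefore differs from $Z^{-1}\sum_ku_k$ by a vector of norm at most $\delta$.

By the Cauchy–Schwarz inequality, $Z\ge K^2/\sum_k\|g^k\|$. Lemmas 6 and 7 and (5) now give

$$\|A^Tr\|_\infty\le\frac{60J^2R\ell^3}{\eta K^2}+\delta\le\frac\eta2+\frac\eta2 .$$

*Feasibility.* By (4), $A(\bar x-\xi(A^Tr))=b+r-r=b$, so $Ax^+=b$. Also $s^+=\hat s-A^Ty^+$.

*Products.* By Lemma 4, $s_i^k+\eta\ge1/\Lambda$. Since $|\phi'|$ is decreasing, (7) gives $x_i^k\ge w_i/(s_i^k+\eta)$. The set of positive pairs with product at least $w_i$ is convex. Hence $\bar x$ and $\bar s+\eta\mathbf e$ are positive, and their product is at least $w$. By (10) and (4),

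$$x^+\ge\frac{\bar x}{1+\eta},\qquad s^+\ge\frac{\bar s+\eta\mathbf e}{1+\eta}.$$

This proves positivity and the first inequality.

*Gap.* With $G$ as in (2),

$$G(x^k,s^k)-(x^k)^Ts^k=(x^k-\hat x)^T(\hat s-s^k)=\nabla f(y^k)^Ty^k\le\rho\delta\le\eta .$$

By (7), $(x^k)^Ts^k\le\mathbf e^Tw$. As $G$ is affine, $G(\bar x,\bar s)\le\mathbf e^Tw+\eta$. Using (2) and (10),

$$(1+\eta)(x^+)^Ts^+=G(\bar x,\bar s)-\hat s^T\big(\xi(A^Tr)\big)+\eta\,\hat x^T\hat s\le\mathbf e^Tw+\eta+2\eta R .$$

Since $R\ge1$, the second inequality follows. □

### 4.2. Renewal of the Frame

By (6), centering is fast when the gap of the base triple is $\tilde O(m)$ times the frame parameter. The next lemma maintains this relation. Theorem 8 makes a product $x_is_i$ large without telling us which factor grows, and the proof makes use of either outcome.

**Lemma 9.** *Given a strictly feasible triple with a $\gamma$-frame and gap at most $8\Gamma\gamma$, one can compute a strictly feasible triple with a $2\gamma$-frame and gap at most $\Gamma\gamma$. This takes $N+1$ factorizations and $O(\sqrt m\,N^2\log^{5/2}n)$ inner iterations.*

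*Proof.* Assume (4). Put $U_0=\{1,\dots,n\}$ and $\xi^0=\xi/16$. For $j=0,\dots,N-1$ perform the following round.

1. Set $w_i=2^{22+j}N^2m/n$ for $i\in U_j$, and $w_i=2^{22}N^2m/n$ otherwise. Run the centering procedure from the given triple and frame, with $R=8\Gamma$ and $\eta=1/96$. Denote the result by $(x^{(j)},y^{(j)},s^{(j)})$.
2. Call $i\in U_j$ *released* if $s_i^{(j)}\ge64N$, and *loaded* otherwise. Obtain $\xi^{j+1}$ from $\xi^j$ by adding $2^{14+j}m/n$ to each coordinate loaded in this round.
3. Factorize $M_{j+1}=A\operatorname{diag}(\xi^{j+1})A^T$. Let $U_{j+1}$ consist of the indices loaded in this round for which $a_i^TM_{j+1}^{-1}a_i>2^{-14}$.

Each $i\in U_{j+1}$ has leverage score greater than $2^jm/n$ in $M_{j+1}$. By (1), $|U_{j+1}|\le2^{-j}n$. Also $U_N=\emptyset$, because $2^{N-1}m/n\ge1$.

Thus $|U_j|\le2^{1-j}n$ in every round, and

$$\mathbf e^Tw\le3\cdot2^{22}N^2m\le\Gamma/4 .$$

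So (3) holds. By Theorem 8, each computed triple has gap at most $\Gamma/4+24\Gamma/96=\Gamma/2$.

Define the new triple by

$$(x',y',s')=\frac1{16}(\hat x,\hat y,\hat s)+\frac{15}{16N}\sum_{j=0}^{N-1}(x^{(j)},y^{(j)},s^{(j)}).$$

It is strictly feasible, and its gap is at most $8\Gamma/16+\Gamma/2=\Gamma$. Put $\xi'=\xi^N$. Put $\sigma_i'=32$ if $i$ was released in some round, and $\sigma_i'=1/16$ otherwise.

Each computed triple has weight at least $1/(2N)$, and $\hat s\ge\mathbf e$. Hence $s'\ge\sigma'$. If $i$ is loaded in round $j$, then Theorem 8 gives $x_i^{(j)}\ge w_i/(128N)$. That round contributes at least

$$\frac{w_i}{256N^2}=2^{14+j}\frac mn$$

to $x_i'$. Summing over the rounds gives $x'\ge\xi'$.

It remains to verify the two inequalities of a $2$-frame. The matrices $M_j$ increase with $j$, and

$$H'=A\operatorname{diag}(\xi'/\sigma')A^T\succeq M_N/32\succeq I/512 .$$

If $i$ was released, then

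$$a_i^TH'^{-1}a_i\le512=\frac{\sigma_i'^2}2,\qquad \xi_i'\sigma_i'\ge2\xi_i\ge\frac2n .$$

If $i$ was never released, then it was loaded in round $0$. Since $U_N=\emptyset$, it also satisfies $a_i^TM_j^{-1}a_i\le2^{-14}$ for some $j\le N$. Hence

$$a_i^TH'^{-1}a_i\le2^{-9}=\frac{\sigma_i'^2}2,\qquad \xi_i'\sigma_i'\ge2^{10}\frac mn\ge\frac2n .$$

All $N$ centering calls share one factorization, and step 3 uses $N$ more. By (6), each call takes $O(\sqrt m\,N\log^{5/2}n)$ inner iterations. □

### 4.3. The First Frame

**Lemma 10.** *From the feasible triple $(\mathbf e,y^{\rm init},\mathbf e)$ one can compute a strictly feasible triple with a $2^{N-1}$-frame and gap at most $2^{N-1}\Gamma$. This takes $N-1$ factorizations and $N$ applications of Lemma 9.*

*Proof.* Start with $\xi=(m/n)\mathbf e$. Repeat the following $N-1$ times: factorize $M=A\operatorname{diag}(\xi)A^T$, and double every $\xi_i$ with $a_i^TM^{-1}a_i>1$.

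By (1), each round adds at most $m$ to $\mathbf e^T\xi$, and only coordinates smaller than $1$ are doubled. Once $a_i^TM^{-1}a_i\le1$ holds, it continues to hold. An index doubled in every round ends with $\xi_i\ge1$, and then satisfies the same inequality by (1). So the final vector satisfies

$$\frac mn\mathbf e\le\xi\le2\mathbf e,\qquad \mathbf e^T\xi\le Nm\le\Gamma,\qquad a_i^T\big(A\operatorname{diag}(\xi)A^T\big)^{-1}a_i\le1 .$$

For $0\le j\le N$ put $\zeta^j=\min\{2^j\xi,\,2\mathbf e\}$. Let $(P_j)$ be the problem $(P)$ with right-hand side $A\zeta^j$. All these problems have the same dual constraints. We construct for $(P_j)$ a strictly feasible triple with a $2^j$-frame and gap at most $2^j\Gamma$.

For $j=0$ take $(\xi,y^{\rm init},\mathbf e)$ with the frame $(\xi,\mathbf e)$.

Suppose $(x,y,s)$ is such a triple for $(P_j)$. From $(x-\zeta^j)^T(s-\mathbf e)=0$ we get

$$(\zeta^j)^Ts\le x^Ts+\mathbf e^T\zeta^j\le2\cdot2^j\Gamma .$$

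Since $0\le\zeta^{j+1}-\zeta^j\le\zeta^j$, the triple $(x+\zeta^{j+1}-\zeta^j,y,s)$ is strictly feasible for $(P_{j+1})$. It has the same frame, and its gap is at most $3\cdot2^j\Gamma$. Lemma 9 with $\gamma=2^j$ gives the required triple for $(P_{j+1})$.

Finally, $\zeta^N=2\mathbf e$, so $(P_N)$ has right-hand side $2b$. Halving the primal vector and the first vector of the frame halves both the gap and the frame parameter, and gives the claim. □

## 5. Iteration Bounds

We can now state the main result.

**Theorem 11.** *Suppose that a feasible triple with $x=s=\mathbf e$ is given. Let $0<\epsilon\le1$, let $\theta\in(0,1)$ be fixed, and let $\tau=\Theta(n)$. Then every outer iteration of the algorithm in Figure 2 ends with a strictly feasible triple such that*

$$\Psi_p(v)\le\tau\qquad\text{for all }p\in[0,1],$$

*and the last triple satisfies $x^Ts<2\epsilon$. Including the initialization, the algorithm performs*

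$$O\!\left(\sqrt m\,\log^3\frac{2n}m\,\log^{5/2}n\,\log\frac n\epsilon\right)$$

*inner iterations and*

$$O\!\left(\log\frac{2n}m\,\log\frac n\epsilon\right)$$

*factorizations.*

*Proof.* By Lemma 10, the first base triple has a $\gamma$-frame and gap at most $\Gamma\gamma$. Each pass in step 2 divides $\gamma$ by at most $2$. So Lemma 9 applies and restores both properties.

In step 3 we have $\gamma=n\mu/m$. Then $w=\mu\mathbf e\ge(\gamma/n)\mathbf e$ and $\mathbf e^Tw=m\gamma$, so (3) holds with $R=\Gamma$. Since $3\eta\Gamma\gamma=\tau\mu$, Theorem 8 gives

$$v\ge\frac{\mathbf e}{1+\eta},\qquad \|v\|^2\le n+\tau .$$

By Lemma 2,

$$\Psi_p(v)\le\frac{\|v\|^2-n}2-\sum_i\log v_i\le\frac\tau2+n\eta\le\tau .$$

Since we took $\tau\le n$, at termination $x^Ts\le2n\mu<2\epsilon$.

There are at most $1+\frac1\theta\log\frac n\epsilon$ outer iterations. Each applies Lemma 9 at most $\lceil\log_2\frac2{1-\theta}\rceil$ times, where for the first one we use $2^{N-1}<2n/m$. The initialization adds $N=O(\log\frac n\epsilon)$ applications. Hence Lemma 9 is applied $O(\log\frac n\epsilon)$ times in total.

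In step 3 we have $\sqrt R=O(N\sqrt m)$ and $1/\eta=O(N^2)$. By (6), this step takes one factorization and $O(\sqrt m\,N^3\log^{5/2}n)$ inner iterations. Adding the contributions and using $N=O(\log\frac{2n}m)$ proves the theorem. □

## 6. Arithmetic Cost

We now show that step 1 of Figure 1 costs no more than $\tilde O(1)$ dense matrix-vector products. We count operations on real numbers, including square roots, exponentials and logarithms.

**Theorem 12** (Vaidya [22])**.** *Let $\mathcal K\subset\mathbf R^d$ be a convex set that lies in the ball of radius $\rho$ about the origin and contains a ball of radius $\rho_0$. Given a separation oracle, a deterministic algorithm finds a point of $\mathcal K$ with $O(d\log(2d\rho/\rho_0))$ oracle calls and $O(d^3)$ further operations per call.*

**Lemma 13.** *An inner iteration can be carried out with four products with $A$ or $A^T$, four back-solves, and*

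$$O\!\left((nK^2+K^4)\log\frac{2nR}\eta\right)$$

*further operations.*

*Proof.* We store an orthonormal basis $W$ of $V_k$ and the matrix $A^TW$ for the scaled $A$. Both have $d\le2K$ columns. One product with the scaled matrix gives $\nabla f(y^k)$, one gives $\nabla\Phi(z^{k+1})$, and two extend $A^TW$. The vector $A^Tz^{k+1}$ is obtained from the stored columns.

Using $A^TW$, the restriction of $f$ to $V_k$ and its gradient can be evaluated in $O(nd)$ operations. Let $f^*\le R$ be the minimum of $f$ on $V_k$, and put

$$\mathcal K=\{y\in V_k:\ f(y)\le f^*+\delta^2/(2\beta)\}.$$

We have $f^*+\delta^2/(2\beta)<2R$. So by Lemma 4, $\mathcal K$ lies in the ball of radius $\rho$. By the Hessian bound in that lemma, $\mathcal K$ contains the ball in $V_k$ of radius $\delta/\beta$ about the minimizer.

Run Vaidya's algorithm on $\mathcal K$, and stop as soon as a query point passes the test in step 1. We claim that a point $y$ failing the test lies outside $\mathcal K$.

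This is clear if $f(y)>2R$. Otherwise $\|\Pi_k\nabla f(y)\|>\delta$. An exact line search along $-\Pi_k\nabla f(y)$ stays in the level set of Lemma 4. It therefore decreases $f$ by at least

$$\frac{\|\Pi_k\nabla f(y)\|^2}{2\beta}>\frac{\delta^2}{2\beta},$$

which proves the claim.

In both cases, convexity shows that $\Pi_k\nabla f(y)$ separates $y$ from $\mathcal K$. By Theorem 12 the test is passed after $O(d\log(2nR/\eta))$ queries, each costing $O(nd+d^3)$ operations. □

Fix an algorithm that multiplies $m\times m$ matrices in $O(m^\omega)$ operations, with $2<\omega<5/2$. Such an algorithm exists by [9].

**Theorem 14.** *Under the assumptions of Theorem 11, each inner iteration costs $\tilde O(mn)$ operations. The whole algorithm is deterministic and can be carried out in*

$$\tilde O\!\left(nm^{3/2}\log\frac n\epsilon\right)$$

*operations.*

*Proof.* In every call of the centering procedure, $K=\tilde O(\sqrt m)$ and $\log(2nR/\eta)=O(\log n)$. By Lemma 13 an inner iteration costs $\tilde O(nm+m^2)=\tilde O(nm)$ operations.

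A factorization consists of forming $M$, computing its triangular factor and the inverse of that factor [7], and multiplying this inverse by $A$. Working with $m\times m$ blocks, this costs $O(nm^{\omega-1})=O(nm^{3/2})$ operations. Now use Theorem 11. □

Table 1 compares this count with earlier ones for dense $A$. Logarithmic and subpolynomial factors, including those for the accuracy, are omitted.

| Method | Operations | Deterministic |
|---|---|---|
| El Ghami et al [10], large updates | $n^2m^{\omega-1}$ | yes |
| El Ghami et al [10], small updates | $n^{3/2}m^{\omega-1}$ | yes |
| Vaidya [21] | $n^{3/2}m$ | yes |
| Lee and Sidford [16], with exact leverage scores | $nm^{\omega-1/2}$ | yes |
| van den Brand [5] | at best $n^\omega+n^{13/6}$ | yes |
| Lee and Sidford [15] | $nm^{3/2}$ | no |
| van den Brand et al [6] | $nm+m^{5/2}$ | no |
| Jiang et al [12] | $n^\omega$ | no |
| **Theorem 14** | $nm^{3/2}$ | **yes** |

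Table 1: Operation counts for dense problems.

For $m^{4/3}\le n\le m^{O(1)}$, the new bound is polynomially smaller than every other deterministic bound in the table. It matches the randomized bound of [15] for dense matrices. It does not improve on the randomized bound of [6], and the methods of [5] and [12] are faster when $m=\Theta(n)$.

## 7. Concluding Remarks

Given a central starting point, a fixed $\theta$ and $\tau=\Theta(n)$, the factor $n$ in the large-update bound of [10] can be replaced by $\tilde O(\sqrt m)$. At the same time, the number of factorizations per update falls from $O(n)$ to $O(\log\frac{2n}m)$. When $m=o(n/\log^{11}n)$, the number of inner iterations is also asymptotically below the small-update bound $O(\sqrt n\log\frac n\epsilon)$.

These bounds concern the subspace iteration of Figure 1, and not the damped direction of [10]. We do not prove them for thresholds $\tau=o(n)$. The constants are large, and we make no claim about practical performance or bit complexity.

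The subspace problems use a dense matrix with $n$ rows, so the operation count does not benefit from sparsity of $A$. It remains open here whether this auxiliary work can be reduced to $\tilde O(n)$ operations per inner iteration.
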